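# Demand Response with Temporal Preferences: When Hourly Billing Is Cheaper than Daily Billing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacquot, Beaude, Gaubert and Oudjane proved that, for consumers with temporal preferences, hourly proportional billing induces smaller system costs than daily proportional billing. Their theorem requires two time periods, a quadratic cost and restrictions on the preferred profiles. We prove it for any number of periods, all preferred profiles and every smooth cost with an increasing convex marginal cost. As in their theorem, consumers have a common preference weight and only nonnegativity constraints on power, and the nonflexible load is constant. Counterexamples show that neither these assumptions nor the convexity of the marginal cost can be dropped. For quadratic costs and a common weight, we give two further extensions. With a constant nonflexible load, the comparison holds under time-independent power bounds. With an arbitrary nonflexible load and only nonnegativity constraints, it holds under an explicit condition that is the best possible in terms of its parameters.

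## I. Introduction

A Demand Response (DR) program has to share the cost of electricity among flexible consumers, and the sharing rule determines how they schedule their loads. Two rules are standard in game theoretic models. The Daily Proportional (DP) rule of Mohsenian-Rad *et al.* [2] splits the cost of the day according to daily energy. The Hourly Proportional (HP) rule [3] splits the cost of each period according to consumption in that period.

When consumers care only about their bills, DP is optimal [2]. The HP game is then a routing game on parallel links [10]. Its equilibria are studied in [4], [5], [6], and its Price of Anarchy is bounded in [4], [5]. The efficiency of related charging games with large populations is analyzed in [7], [8], and two peak pricing rules are compared in [9].

Temporal preferences change the picture. Jacquot *et al.* [1] charge each consumer a quadratic discomfort for leaving a preferred profile. Their main result [1, Thm. 4] states that HP then costs the system no more than DP, at every preference level. It is derived from closed formulas for two periods, the cost $C(\ell)=\ell^2$, unit weights and no nonflexible load, under two conditions on the preferred profiles that keep the formulas nonnegative. The conclusion of [1] asks for extensions to general cost functions and to a nonflexible load. We are not aware of a later result that extends this comparison.

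With many periods, a consumer typically leaves some of them unused, and not the same ones under the two rules. The closed formulas then fail. We compare both equilibria with the choice of one consumer who pools the whole demand. Merging players is a familiar operation in the study of collusion in routing games [11], [12]. There the quantity compared is the total cost of the players, whereas system costs leave out their discomfort.

We make the following contributions.

- Theorem 1 proves the comparison for any horizon, any preferred profiles and any convex marginal cost. It assumes a common weight, nonnegativity constraints only, and a constant nonflexible load.
- For quadratic costs, Theorem 2 allows time-independent power bounds in this setting. Theorem 3 allows instead an arbitrary nonflexible load, and yields an explicit condition for HP to be no more costly than DP.
- For quadratic costs with arbitrary weights, bounds and nonflexible load, HP can be worse than DP. Theorem 4 bounds the loss.
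- Theorem 5 shows that Theorem 3 is sharp. Theorem 6 shows that each assumption of Theorem 1 is needed.

Sec. II describes the game and Sec. III the cost measures. Sec. IV proves the comparison results, and Sec. V constructs the extremal instances.

## II. Model and Energy Consumption Game

We use the model of [1], with a general cost function.

### A. Users and their preferences

There are $N\ge2$ users and $H\ge 2$ periods. User $n$ needs energy $E_n>0$ and chooses a profile in
$$\mathcal L_n=\Big\{\ell_n\in\mathbb R^H:\ \textstyle\sum_h\ell_n^h=E_n,\ \ \underline\ell_n^h\le \ell_n^h\le\overline\ell_n^h\ \ \forall h\Big\},$$
where $0\le\underline\ell_n^h\le\overline\ell_n^h\le+\infty$. She has a preferred profile $\hat\ell_n\in\mathcal L_n$ and a weight $\omega_n>0$. Put $E=\sum_nE_n$ and $\theta_n=E_n/E$. Aggregated profiles carry no user index: $\ell=\sum_n\ell_n$ and $\hat\ell=\sum_n\hat\ell_n$. A vector is *flat* if its coordinates are all equal.

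### B. Billing mechanisms

The provider has a strictly convex, twice continuously differentiable cost $\tilde C$ on $[0,\infty)$, and serves a nonflexible load $B\in\mathbb R_+^H$. The cost and the unit price of a flexible load $t$ in period $h$ are
$$C_h(t)=\tilde C(B^h+t)-\tilde C(B^h),\qquad c_h(t)=\frac{C_h(t)}{t}=\int_0^1C_h'(ut)\,du .$$
The price $c_h$ is continuously differentiable on $[0,\infty)$, with $c_h'>0$ on $(0,\infty)$. The two bills are
$$b_n^{\rm DP}=\theta_n\sum_hC_h(\ell^h),\qquad b_n^{\rm HP}=\sum_h\ell_n^h\,c_h(\ell^h).$$

### C. The game

For a preference factor $\alpha\in[0,1]$, user $n$ minimizes
$$f_n^\alpha=(1-\alpha)\,b_n+\alpha\,\omega_n\|\ell_n-\hat\ell_n\|^2$$
over $\mathcal L_n$. This defines the games $\mathcal G_\alpha^{\rm HP}$ and $\mathcal G_\alpha^{\rm DP}$.

Each $f_n^\alpha$ is convex in $\ell_n$. For HP, this holds because $2c_h'+\ell_n^hc_h''$ is a convex combination of $2c_h'$ and $C_h''$ when $\ell^h>0$. Hence Nash equilibria (NE) exist [13] and are characterized by first-order conditions.

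Throughout, $(x_n)_n$ is any NE of $\mathcal G_\alpha^{\rm HP}$ and $(y_n)_n$ is any NE of $\mathcal G_\alpha^{\rm DP}$, with aggregates $x$ and $y$. For $\alpha<1$ let $k_n=2\alpha\omega_n/(1-\alpha)$. The derivatives of $f_n^\alpha/(1-\alpha)$ in $\ell_n^h$ at these equilibria are
$$c_h(x^h)+x_n^hc_h'(x^h)+k_n(x_n^h-\hat\ell_n^h)\quad\text{for HP},\tag{1}$$
$$\theta_nC_h'(y^h)+k_n(y_n^h-\hat\ell_n^h)\quad\text{for DP}.\tag{2}$$

Each result below states which of the following assumptions it uses.

- **(W)** All weights equal $\omega$. We then write $k$ for $k_n$.
- **(P)** The power constraints reduce to $\ell_n^h\ge0$.
- **(F)** $B$ is flat, for instance zero. We then write $C,c$ for $C_h,c_h$.
- **(C)** The marginal cost $\tilde C'$ is convex.
- **(Q)** $\tilde C(t)=a_0+a_1t+t^2$.

Assumption (C) covers quadratic costs, the powers $t^p$ with $p\ge2$, exponentials $e^{at}$ with $a>0$, and their positive combinations. Any strictly convex quadratic cost reduces to (Q) on dividing $\tilde C$ and the weights by the leading coefficient. The setting of [1, Thm. 4] satisfies all five assumptions.

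## III. System Costs and the Pooled Consumer

The system costs of an aggregated profile are $\mathcal C(\ell)=\sum_hC_h(\ell^h)$. Their minimum over feasible profiles is denoted by $\mathcal C^*$.

**Definition 1 ([1]).** When $\mathcal C^*>0$, the *Price of Efficiency* $\mathrm{PoE}(\mathcal G)$ is the supremum of $\mathcal C/\mathcal C^*$ over the NE of $\mathcal G$.

The next profile will separate the two mechanisms.

**Definition 2.** Under (W) and (P), the *pooled profile* $z$ is the minimizer of
$$(1-\alpha)\,\mathcal C(\ell)+\alpha\,\omega\|\ell-\hat\ell\|^2\quad\text{over }\ \ell\ge0,\ \textstyle\sum_h\ell^h=E .$$

Thus $z$ is chosen by a single consumer who has the preferred profile $\hat\ell$ and pays the whole bill.

## IV. Properties

### A. Preliminary lemmas

**Lemma 1.** For $\alpha<1$ and every $n$,
$$k_n\|\hat\ell_n-y_n\|^2\le\theta_n\,\nabla\mathcal C(y)\cdot(\hat\ell_n-y_n).\tag{3}$$
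Moreover, $\mathcal C(y)\le\mathcal C(\hat\ell)$.

*Proof.* By (2), inequality (3) is the first-order condition in the direction $\hat\ell_n-y_n$. Dividing by $\theta_n$ and summing gives $\nabla\mathcal C(y)\cdot(\hat\ell-y)\ge0$. We conclude by convexity of $\mathcal C$. ∎

Under (P), the first-order conditions of both games will be expressed with the sets
$$\mathcal S(p,\lambda)=\Big\{s\in\mathbb R^H:\ \min(0,p^h-\lambda)\le s^h\le p^h-\lambda\ \ \forall h,\quad \textstyle\sum_hs^h\le0\Big\},$$
where $p\in\mathbb R^H$ and $\lambda\in\mathbb R$. If $s\in\mathcal S(p,\lambda)$, then $s^h=p^h-\lambda$ when $p^h\le\lambda$, and $s^h\ge0$ when $p^h\ge\lambda$. The next lemma is the classical sign-change argument behind Chebyshev's sum inequality.

**Lemma 2.** Let $s\in\mathcal S(p,\lambda)$. Let $\pi\in\mathbb R_+^H$ satisfy $\pi^h\ge\pi^{h'}$ whenever $p^h<p^{h'}$. Then $\sum_h\pi^hs^h\le0$.

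*Proof.* Let $\pi_0=\max\{\pi^h:p^h>\lambda\}$, with $\pi_0=0$ if this set is empty. Then $(\pi^h-\pi_0)s^h\le0$ for all $h$, so $\sum_h\pi^hs^h\le\pi_0\sum_hs^h\le0$. ∎

### B. Convex marginal costs

We now state the main result.

**Theorem 1.** Assume (W), (P), (F) and (C). For all $N$ and $H$, all energies and preferred profiles, and every $\alpha\in[0,1]$,
$$\mathcal C(x)\le\mathcal C(z)\le\mathcal C(y).\tag{4}$$
In particular, $\mathrm{PoE}(\mathcal G_\alpha^{\rm HP})\le\mathrm{PoE}(\mathcal G_\alpha^{\rm DP})$. If $\alpha\in(0,1)$ and $\hat\ell$ is not flat, the first inequality in (4) is strict.

*Proof.* If $\alpha=1$, then $x=z=y=\hat\ell$.

If $\alpha=0$, then $z$ is flat and minimizes $\mathcal C$, so it suffices to show that $x$ is flat. If $x^h>x^{h'}$, some user has $x_n^h>x_n^{h'}$. The price $c$ is convex by (C), so her derivative (1) is strictly larger at $h$ than at $h'$. This contradicts $x_n^h>0$.

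From now on $\alpha\in(0,1)$. Let $g(t)=C'(t)+kt$. This function is convex, and $g'\ge k>0$.

**Step 1: the pooled profile.** There is $\mu$ such that $g(z^h)\ge k\hat\ell^h+\mu$ for all $h$, with equality if $z^h>0$. If some coordinate of $z$ were zero, we would have $\mu\le C'(0)$. Every $h$ with $z^h>0$ would then satisfy $k(z^h-\hat\ell^h)=\mu-C'(z^h)<0$, and summing would give $E<E$. Hence
$$g(z^h)=k\hat\ell^h+\mu\qquad\text{for all }h.\tag{5}$$

**Step 2: decomposition of the HP equilibrium.** Put
$$p^h=c(x^h),\qquad s_n^h=k(\hat\ell_n^h-x_n^h)-x_n^hc'(x^h).$$
By (1), there is $\lambda_n$ such that $s_n^h\le p^h-\lambda_n$, with equality if $x_n^h>0$. If $x_n^h=0$, then $s_n^h=k\hat\ell_n^h\ge0$. Also $\sum_hs_n^h=-\sum_hx_n^hc'(x^h)<0$. Therefore
$$s_n\in\mathcal S(p,\lambda_n)\qquad\text{and}\qquad\min_hp^h<\lambda_n.\tag{6}$$

Number the users so that $\lambda_1=\max_n\lambda_n$. Define
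$$\sigma^h=\sum_ns_n^h-(p^h-\lambda_1),\qquad\tau=\lambda_1-\mu.$$
Since $C'(t)=c(t)+tc'(t)$, equation (5) gives
$$g(z^h)-g(x^h)=\sigma^h-\tau.\tag{7}$$
We claim that
$$\sigma=\sum_{n\ge2}r_n\qquad\text{for some }r_n\in\mathcal S(p,\lambda_n).\tag{8}$$

If $p^h\le\lambda_1$, then $s_1^h=p^h-\lambda_1$, and we take $r_n^h=s_n^h$.

If $p^h>\lambda_1$, all the $s_n^h$ are nonnegative. By (6), $x^h>\min_{h'}x^{h'}\ge0$, so some user $i$ consumes in period $h$. For her, $s_i^h=p^h-\lambda_i\ge p^h-\lambda_1$. Together with $s_1^h\le p^h-\lambda_1$, this gives $0\le\sigma^h\le\sum_{n\ge2}s_n^h$. We choose $r_n^h\in[0,s_n^h]$ with sum $\sigma^h$.

These vectors satisfy the coordinate bounds of $\mathcal S(p,\lambda_n)$, and $r_n\le s_n$. This proves (8).

**Step 3: $\mathcal C(x)\le\mathcal C(z)$.** Let $\pi^h=1/g'(x^h)$. By (7) and convexity of $g$,
$$z^h-x^h\le\pi^h(\sigma^h-\tau).\tag{9}$$
The weight $\pi^h$ is nonincreasing in $p^h$, so (8) and Lemma 2 give $\sum_h\pi^h\sigma^h\le0$. The left sides of (9) sum to zero. Hence $\tau\le0$.

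The function $\rho(t)=\sum_{n\ge2}\min(0,t-\lambda_n)$ is nondecreasing and has range $(-\infty,0]$. By (8), $\sigma^h\ge\rho(p^h)$. Choose $t^*$ with $\rho(t^*)=\tau$, and let $I=\{h:p^h<t^*\}$. Let $m=\max_{h\in I}C'(x^h)$, or $m=C'(0)$ if $I$ is empty. Define
$$\kappa^h=\pi^h\max\big(0,\,m-C'(x^h)\big).$$
This weight vanishes outside $I$ and is nonincreasing in $p^h$. For every $h$,
$$\big(C'(x^h)-m\big)(z^h-x^h)\ge-\kappa^h(\sigma^h-\tau).\tag{10}$$
For $h\in I$, this follows from (9). For $h\notin I$, we have $C'(x^h)\ge m$ and $\sigma^h\ge\rho(t^*)=\tau$, so $z^h\ge x^h$ by (7).

Next,
$$\sum_h\kappa^h(\sigma^h-\tau)=\sum_{n\ge2}\sum_h\kappa^h\big(r_n^h-\min(0,t^*-\lambda_n)\big).$$
If $\lambda_n\le t^*$, the inner sum is nonpositive by Lemma 2. If $\lambda_n>t^*$, then $r_n^h=p^h-\lambda_n$ on $I$, and the inner sum equals $\sum_{h\in I}\kappa^h(p^h-t^*)\le0$.

Summing (10) therefore gives $\nabla\mathcal C(x)\cdot(z-x)\ge0$. By strict convexity, $\mathcal C(x)\le\mathcal C(z)$, with equality only if $x=z$.

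Suppose that $x=z$. Then $\sigma$ is flat by (7). Let $h_0$ minimize $p^h$. By (6) and (8), $\sigma^{h_0}=\rho(p^{h_0})$, and any $h$ with $p^h>p^{h_0}$ would have $\sigma^h\ge\rho(p^h)>\sigma^{h_0}$. So $x=z$ is flat, and $\hat\ell$ is flat by (5). This proves the claim on strictness.

**Step 4: rearrangement of the DP equilibrium.** We now reuse the letters $p$, $s_n$, $\lambda_n$ and $\pi$. Number the periods so that $y^1\le\dots\le y^H$, and put $p^h=C'(y^h)$.

By (2), there is $\lambda_n$ such that $k(\hat\ell_n^h-y_n^h)/\theta_n\le p^h-\lambda_n$, with equality if $y_n^h>0$. The left side is nonnegative if $y_n^h=0$, and it sums to zero over $h$. Thus $k(\hat\ell_n-y_n)/\theta_n\in\mathcal S(p,\lambda_n)$, and $k\hat\ell$ belongs to the convex set
$$\mathcal K=\sum_n\theta_n\mathcal K_n,\qquad\mathcal K_n=ky+\mathcal S(p,\lambda_n).$$

We claim that $\mathcal K$ contains the nondecreasing rearrangement of each of its elements. Let $a=\sum_n\theta_na_n$ with $a_n\in\mathcal K_n$, and suppose $a^h>a^{h+1}$. In each $a_n$, put the coordinates $h$ and $h+1$ in increasing order. The result stays in $\mathcal K_n$, because the sum is unchanged and both coordinate bounds of $\mathcal K_n$ are nondecreasing in the period.

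Averaging gives $\tilde a\in\mathcal K$, which has the same sum as $a$ and differs from it only in these two coordinates. Moreover,
$$\tilde a^h=\sum_n\theta_n\min(a_n^h,a_n^{h+1})\le a^{h+1}<a^h.$$
So the vector obtained from $a$ by exchanging the two coordinates lies on the segment $[a,\tilde a]\subset\mathcal K$. Finitely many such exchanges sort $a$, which proves the claim.

Let $w$ be the nondecreasing rearrangement of $z$, so that $\mathcal C(w)=\mathcal C(z)$. By (5), the vector $(g(w^h)-\mu)_h$ is the nondecreasing rearrangement of $k\hat\ell$. Hence there are $s_n\in\mathcal S(p,\lambda_n)$ with
$$g(w^h)=ky^h+\bar s^h+\mu,\qquad\bar s=\sum_n\theta_ns_n.\tag{11}$$

**Step 5: $\mathcal C(z)\le\mathcal C(y)$.** Define $\pi^h>0$ by
$$\frac1{\pi^h}=\int_0^1g'\big(uy^h+(1-u)w^h\big)\,du.$$
Both $y$ and $w$ are sorted and $g'$ is nondecreasing, so $\pi^h$ is nonincreasing in $h$. By (11),
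$$y^h-w^h=\pi^h(p^h-\bar s^h-\mu).$$
These numbers sum to zero, so $\mu$ is the $\pi$-weighted mean of $p-\bar s$. Consider the weighted covariance
$$\Gamma(a,b)=\sum_h\pi^ha^hb^h-\frac{(\sum_h\pi^ha^h)(\sum_h\pi^hb^h)}{\sum_h\pi^h}.$$
It is positive semidefinite, and adding a flat vector to an argument does not change it. The map $s\mapsto\Gamma(s,p-s)$ is therefore concave, and
$$\bar s\cdot(y-w)=\Gamma(\bar s,p-\bar s)\ge\sum_n\theta_n\Gamma(s_n,\nu_n),\qquad\nu_n^h=p^h-\lambda_n-s_n^h\ge0.$$
We have $s_n^h\nu_n^h\ge0$, since $\nu_n^h=0$ whenever $s_n^h<0$. Lemma 2 gives $\sum_h\pi^hs_n^h\le0$. Hence $\Gamma(s_n,\nu_n)\ge0$ for every $n$, and $\bar s\cdot(y-w)\ge0$.

Finally, (11) reads $C'(w^h)=k(y^h-w^h)+\bar s^h+\mu$. By convexity,
$$\mathcal C(y)-\mathcal C(w)\ge\nabla\mathcal C(w)\cdot(y-w)=k\|y-w\|^2+\bar s\cdot(y-w)\ge0.\qquad∎$$

If $\hat\ell$ is flat, then (4) and Lemma 1 show that both mechanisms are optimal. So Theorem 1 determines all the cases of equality for $\alpha\in(0,1)$.

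### C. Quadratic costs

Under (Q), system costs are measured by the dispersion of the total load. We use the centered product and its seminorm,
$$\langle a,b\rangle=\sum_ha^hb^h-\frac1H\sum_ha^h\sum_hb^h,\qquad|a|^2=\langle a,a\rangle=\frac1H\sum_{h<h'}(a^h-a^{h'})^2.$$
On feasible profiles, $\mathcal C(\ell)$ equals $|B+\ell|^2$ plus a constant. Put
$$d_{\rm HP}=|B+x|,\qquad d_{\rm DP}=|B+y|,\qquad\hat d=|B+\hat\ell|,\qquad d_B=|B|.$$
Up to a flat vector, the HP gradient (1) is $P-s_n$, where
$$P=2B+x,\qquad s_n=k_n(\hat\ell_n-x_n)-x_n.\tag{12}$$
We write $s=\sum_ns_n$. Under (W), we also set
$$\beta=\frac{\alpha\omega}{1-\alpha+\alpha\omega},$$
which equals $k/(k+2)$ when $\alpha<1$.

**Lemma 3.** Assume (Q) and $\alpha<1$. Then $k_n|\hat\ell_n-y_n|\le2\theta_nd_{\rm DP}$ and $d_{\rm DP}\le\hat d$. Under (W), also $d_{\rm DP}\ge\beta\hat d$.

*Proof.* The right side of (3) is $2\theta_n\langle B+y,\hat\ell_n-y_n\rangle$. The first two claims follow from the Cauchy–Schwarz inequality and Lemma 1. Under (W),
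$$k\hat d\le kd_{\rm DP}+\sum_nk|\hat\ell_n-y_n|\le(k+2)\,d_{\rm DP}.\qquad∎$$

#### 1) Power bounds

**Theorem 2.** Assume (Q), (W) and (F), and let the bounds $\underline\ell_n^h,\overline\ell_n^h$ depend only on $n$. Then for every $\alpha\in[0,1]$,
$$d_{\rm HP}\le\beta\hat d\le d_{\rm DP},\qquad\text{and so}\qquad\mathcal C(x)\le\mathcal C(y).$$

*Proof.* The case $\alpha=1$ is immediate. For $\alpha<1$, by Lemma 3, it remains to prove $|x|\le\beta|\hat\ell|$.

The gradient of user $n$ is $x-s_n$ up to a flat vector. Both $\hat\ell_n$ and the flat profile of energy $E_n$ are feasible for her. Hence
$$\langle x-s_n,\hat\ell_n-x_n\rangle\ge0,\qquad\langle x-s_n,-x_n\rangle\ge0.$$
Adding $k$ times the first inequality to the second gives $\langle x,s_n\rangle\ge|s_n|^2$.

If $x^h>x^{h'}$, some user has $x_n^h>x_n^{h'}$. She can move load from $h$ to $h'$, so her first-order condition gives $s_n^h-s_n^{h'}\ge x^h-x^{h'}$. Squaring and summing over pairs of periods yields $\sum_n|s_n|^2\ge|x|^2$. Therefore
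$$|x|^2\le\langle x,s\rangle=k\langle x,\hat\ell\rangle-(k+1)|x|^2,$$
and $(k+2)|x|\le k|\hat\ell|$. ∎

#### 2) Nonflexible load

When $B$ is not flat, the price signal $2B+x$ counts the nonflexible load twice, and HP can shift too much consumption. We bound this effect in terms of the number of active users.

Call an integer $M\ge1$ *admissible* if at least $M$ users have $x_n^h>0$ in every period with $x^h\ge E/H$. Since $x_n^h\le E_n$, the value
$$M=\Big\lceil\frac{E}{H\max_nE_n}\Big\rceil$$
is always admissible, and it does not require knowing the equilibrium. Define
$$\gamma=\frac{M-1}{M+1+k},\qquad\Phi(\xi)=\big((1-\gamma)\beta\hat d+\gamma\xi\big)^2+d_B^2-\xi^2.$$
The concave quadratic $\Phi$ is maximal at $\xi_0=\gamma\beta\hat d/(1+\gamma)$, where
$$\Phi(\xi_0)=d_B^2+\frac{1-\gamma}{1+\gamma}\,\beta^2\hat d^{\,2}.\tag{13}$$
Its maximum over $\xi\le d_B$ is reached at $\xi^*=\min(d_B,\xi_0)$.

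**Theorem 3.** Assume (Q), (W) and (P). Let $\alpha\in(0,1)$ and let $M$ be admissible. For every nonflexible load,
$$d_{\rm HP}^2\le\Phi(\xi^*)\qquad\text{and}\qquad d_{\rm DP}\ge\beta\hat d.\tag{14}$$

*Proof.* The second bound is in Lemma 3. Let $J=d_{\rm HP}^2-d_B^2=\langle x,P\rangle$. If $J\le0$, then $d_{\rm HP}^2\le\Phi(0)\le\Phi(\xi^*)$. Assume $J>0$.

As in the derivation of (6), there are $\lambda_n$ such that $s_n\in\mathcal S(P,\lambda_n)$, and $s_n^h=P^h-\lambda_n$ whenever $x_n^h>0$.

**Step 1: a truncated price.** Define
$$v^h=\begin{cases}P^h-m&\text{if }x^h\ge E/H,\\ \min(0,P^h-m)&\text{otherwise,}\end{cases}$$
where $m$ is chosen, by the intermediate value theorem, so that $\sum_hv^h=0$. The remainder $P^h-m-v^h$ is nonnegative. It is nonzero only where $v^h=0$ and $x^h<E/H$. Hence
$$\langle v,P\rangle=|v|^2,\qquad\langle v,x\rangle\ge J.\tag{15}$$
In particular $v\ne0$.

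**Step 2: $\langle v,s\rangle\ge M|v|^2$.** Let $v_+,v_-\ge0$ be the positive and negative parts of $v$, and let $R=\sum_hv_+^h=\sum_hv_-^h>0$. Put
$$A_n=\{h:v^h>0,\ x_n^h>0\},\qquad\rho_n=\frac1R\sum_{h\in A_n}v^h\in[0,1].$$
We claim that
$$\langle v,s_n\rangle\ge\sum_{h\in A_n}(v^h)^2+\rho_n\|v_-\|^2.\tag{16}$$
Let $\Delta=m-\lambda_n$. Note that $P^h-\lambda_n=v^h+\Delta$ if $v^h\ne0$, and $P^h-\lambda_n\ge\Delta$ if $v^h=0$.

Suppose $\Delta\le0$, and write $\langle v,s_n\rangle=\sum_hv^h(s_n^h-\Delta)$. If $v^h<0$ or $h\in A_n$, then $s_n^h-\Delta=v^h$. If $v^h>0$, then $s_n^h\ge\min(0,v^h+\Delta)\ge\Delta$. This gives (16).

Suppose $\Delta>0$. Since $\sum_hs_n^h\le0$, we have $\langle v,s_n\rangle\ge\sum_h(v^h+\Delta)s_n^h$. Each term is nonnegative, because $v^h+\Delta$ has the sign of $P^h-\lambda_n$. The term equals $(v^h+\Delta)^2$ if $h\in A_n$ or $v^h\le-\Delta$. Using $\rho_n\le1$ and $\max(0,t-\Delta)^2\ge t^2-2\Delta t$ for $t\ge0$, we get
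$$\langle v,s_n\rangle\ge\sum_{h\in A_n}(v^h)^2+2\Delta\rho_nR+\rho_n\big(\|v_-\|^2-2\Delta R\big).$$
This is again (16).

Every period with $v^h>0$ has $x^h\ge E/H$, so it lies in at least $M$ of the sets $A_n$. In particular $\sum_n\rho_n\ge M$. Summing (16) gives $\langle v,s\rangle\ge M|v|^2$.

**Step 3: conclusion.** By (12),
$$2\beta(B+\hat\ell)=x+\beta P+(1-\beta)s.$$
Take the product with $v$, and put $a=J/|v|>0$. Since $\beta+(1-\beta)M=\frac{1+\gamma}{1-\gamma}$, Step 2 and (15) give
$$a+\frac{1+\gamma}{1-\gamma}\,|v|\le2\beta\hat d.$$
By (15), $a\le|x|\le d_{\rm HP}+d_B$, so $|v|=J/a\ge d_{\rm HP}-d_B$. Thus $\xi=(a-|v|)/2$ satisfies $\xi\le d_B$. Moreover,
$$0<\frac{a+|v|}2=\frac{1-\gamma}2\Big(a+\frac{1+\gamma}{1-\gamma}|v|\Big)+\gamma\xi\le(1-\gamma)\beta\hat d+\gamma\xi.$$
Since $J=\big(\frac{a+|v|}2\big)^2-\xi^2$, we obtain $d_{\rm HP}^2\le\Phi(\xi)\le\Phi(\xi^*)$. ∎

**Corollary 1.** Under the assumptions of Theorem 3, $\mathcal C(x)\le\mathcal C(y)$ whenever
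$$d_B^2\le\frac{2M-2}{2M+k}\,\beta^2\hat d^{\,2}.\tag{17}$$
If $B$ is flat, then
$$\mathcal C(x)-\mathcal C^*\le\Big(\frac{k+2}{k+1+M}\Big)^2\big(\mathcal C(y)-\mathcal C^*\big).$$

*Proof.* By (13), condition (17) is equivalent to $\Phi(\xi_0)\le\beta^2\hat d^{\,2}$. If $B$ is flat, then $\xi^*=0$ and $\mathcal C(\ell)-\mathcal C^*=|\ell|^2$. Both claims follow from (14). ∎

For $\omega=1$, $B=0$ and $M=N$, the bounds (14) read
$$d_{\rm HP}\le\frac{2\alpha}{1+\alpha+(1-\alpha)N}\,\hat d,\qquad d_{\rm DP}\ge\alpha\hat d.$$
The right sides are the exact two-period values found in [1]. For $\omega=1$ and fixed $\alpha$, condition (17) tends to $\alpha\ge d_B/\hat d$ as $M\to\infty$.

#### 3) Arbitrary weights and bounds

In the complete quadratic model, the exact comparison fails (Sec. V). The loss can still be bounded, because the effect of a small user on her own price is small. This idea is also used in [7], [8].

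**Theorem 4.** Assume only (Q), and let $\alpha<1$. Then
$$\mathcal C(x)\le\mathcal C(y)+d_B^2+\frac{(E+2\hat d)^2}2\sum_n\frac{\theta_n^2}{1+k_n}.$$

*Proof.* Let $\delta_n=x_n-y_n$, $\delta=x-y$ and $q_n=y_n+k_n(y_n-\hat\ell_n)$. Lemma 3 and $|y_n|\le E_n$ give $|q_n|\le\theta_n(E+2\hat d)$. The HP first-order condition in the direction $y_n-x_n$ yields
$$\langle P,\delta_n\rangle\le\langle s_n,\delta_n\rangle=-\langle q_n,\delta_n\rangle-(1+k_n)|\delta_n|^2\le\frac{|q_n|^2}{4(1+k_n)}.$$
Sum over $n$ and use the identity $d_{\rm HP}^2-d_{\rm DP}^2=2\langle P,\delta\rangle+d_B^2-|B+\delta|^2$. ∎

## V. Extremal Instances

### A. Sharpness with a nonflexible load

**Theorem 5.** Fix $\alpha\in(0,1)$, $\omega>0$, an integer $M\ge1$, and values $d_B\ge0$ and $\hat d>0$. There is a sequence of instances satisfying (Q), (W) and (P), with these parameters, with $M$ admissible and with $N,H\to\infty$, along which
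$$d_{\rm HP}^2\to\Phi(\xi^*),\qquad d_{\rm DP}\to\beta\hat d.$$
In particular, whenever (17) fails, some instance with the same parameters has $\mathcal C(x)>\mathcal C(y)$.

*Proof.* Put $\xi=\xi^*$, $\zeta=(d_B^2-\xi^2)^{1/2}$ and $D=1+d_B/\beta$. For a large integer $j$, take $H=2j$ and $N=M+j$. Call the first $j$ periods the night, and let $\chi$ be their indicator. Let $\mathbf 1$ be the all-ones vector, and define
$$\mathbf e=\tfrac1{\sqrt2}(1,-1,0,\dots,0),\qquad\mathbf f=\tfrac1{\sqrt{2j}}(\mathbf 1-2\chi),\qquad q=(D,D,0,\dots,0).$$
The vectors $\mathbf e,\mathbf f$ are orthonormal and have zero sum.

Take $B=d_B\mathbf 1+\zeta\mathbf e-\xi\mathbf f\ge0$. There are $j$ small users with $\hat\ell_n=q/j$, and $M$ large users with
$$\hat\ell_n=j\mathbf 1+\tfrac1M\big((\hat d+\xi)\mathbf f-\zeta\mathbf e-q\big).$$
Writing $\equiv$ for equality up to a flat vector, we have $|B|=d_B$ and $B+\hat\ell\equiv\hat d\,\mathbf f$, as required.

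*The HP equilibrium.* Set
$$p_e=\frac{(k+2)\zeta}{k+1+N},\qquad p_f=\frac{k\hat d-(k+2)\xi-D\sqrt{2/j}}{k+1+M}.$$
As $j\to\infty$, we have $p_e\to0$ and $p_f\to(1-\gamma)(\beta\hat d-\xi)>0$. Define
$$(k+1)x_n=k\hat\ell_n-p_e\mathbf e+\begin{cases}(E_n/j)\,\chi&\text{for small users,}\\ (E_n/H)\,\mathbf 1-p_f\mathbf f&\text{for large users.}\end{cases}$$
These profiles have the right energies. Those of small users are nonnegative because $p_e\le kD/j$, and they vanish outside the night. Those of large users are positive for large $j$. Summing them gives
$$x\equiv(p_e-2\zeta)\mathbf e+(p_f+2\xi)\mathbf f,\qquad P\equiv p_e\mathbf e+p_f\mathbf f.$$

The gradient $P+(k+1)x_n-k\hat\ell_n$ is therefore flat for a large user. For a small user it is $p_f\mathbf f+(2D/j^2)\chi$ up to a flat vector. This is constant during the night and, for large $j$, greater during the day. So $(x_n)_n$ is an NE, and $M$ is admissible. Finally,
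$$d_{\rm HP}^2=(p_e-\zeta)^2+(p_f+\xi)^2\to\Phi(\xi).$$

*The DP equilibrium.* By Lemma 3, $\|\hat\ell_n-y_n\|\le2\hat d/k$. For large $j$, each large user thus consumes in every period, and (2) gives $\hat\ell_n-y_n\equiv\frac{2\theta_n}k(B+y)$. The total share $\vartheta=2D/E$ of the small users tends to zero. Applying Lemma 3 to them,
$$\hat d\ge\Big(1+\frac{2(1-\vartheta)}k-\frac{2\vartheta}k\Big)d_{\rm DP}.$$
With $d_{\rm DP}\ge\beta\hat d$, this gives $d_{\rm DP}\to\beta\hat d$.

If (17) fails, then $d_B^2>\frac{2\gamma}{1+\gamma}\beta^2\hat d^{\,2}\ge\xi_0^2$. Hence $\xi^*=\xi_0$, and $\Phi(\xi^*)>\beta^2\hat d^{\,2}$ by (13). ∎

### B. The assumptions of Theorem 1

**Theorem 6.** For each of (W), (P), (F) and (C), there is an instance that satisfies the other three and has $\mathcal C(x)>\mathcal C(y)$. For (P), the instance can be chosen either with a quadratic cost or with time-independent power bounds.

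*Proof.* Theorem 5 settles (F).

**Unequal weights, or time-dependent bounds.** Take (Q), $N=H=2$, $B=0$, $\alpha\in(0,1)$, $\hat\ell_1=(1,0)$ and $\hat\ell_2=(0,1)$. By Lemma 1, $y$ is flat, so it suffices to show that $x$ is not.

If $x$ were flat, (1) would force each user who has only nonnegativity constraints to play
$$x_n=\frac{k_n\hat\ell_n+(\frac12,\frac12)}{1+k_n}.$$
Under (P) with $\omega_1\ne\omega_2$, these two profiles do not have a flat sum. With equal weights and the single extra bound $\overline\ell_2^1=0$, we have $x_2=(0,1)$, and again the sum is not flat.

**Nonconvex marginal cost (case $i=1$), or time-independent bounds (case $i=2$).** Take $N=2$, $H=3$, $B=0$, $\omega=1$ and $\alpha=1/3$, so that $k=1$. For $K\ge3$, let $w=(K,K+2,K+3)$. Choose a strictly convex cost $C$ with $C'>0$ such that, coordinatewise,
$$C'(w)=(1,3,5),\qquad C''(w)=\begin{cases}(K,1,1)&\text{if }i=1,\\(1,1,K)&\text{if }i=2.\end{cases}$$
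For $i=2$ we take the convex marginal cost equal to $e^{t-K}$ for $t\le K$, and to $1+t-K+\max(0,t-K-2)^{K-1}$ for $t\ge K$.

User 1 has only nonnegativity constraints and prefers $\hat\ell_1=w+(-2,0,2)$. If she were alone, she would choose $w$. For a small $\varepsilon>0$, user 2 has the feasible set $\varepsilon U$, where $U=\{q\in[0,1]^3:\sum_hq^h=i\}$. She prefers $\varepsilon\hat q$, where $\hat q=(0,1,0)$ if $i=1$ and $\hat q=(1,0,1)$ if $i=2$. For $i=1$ her upper bounds are redundant, so (P) holds.

We show that both games have an equilibrium whose aggregate $\ell$ tends to $w$ as $\varepsilon\to0$ and solves, for some $\mu$, a system
$$C'(\ell^h)+\ell^h=\hat\ell_1^h+\mu+\varepsilon\eta^h+o(\varepsilon),\qquad\sum_h\ell^h=E_1+i\varepsilon.\tag{18}$$
At $\varepsilon=0$, this system has the solution $(\ell,\mu)=(w,3)$, where its Jacobian is invertible.

For HP, let $q_0$ be the indicator of the first $i$ periods, and put $x_2=\varepsilon q_0$. The interior first-order condition of user 1 is
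$$C'(x^h)+x^h=\hat\ell_1^h+\mu+\varepsilon\big(1+c'(x^h)\big)q_0^h.$$
Together with the energy constraint, it has a solution near $w$ by the implicit function theorem. The gradient of user 2 is $c(w)+O(\varepsilon)$, which is strictly increasing in $h$, so $x_2$ is her best response. This gives (18) with $\eta_{\rm HP}^h=(1+c'(w^h))q_0^h$.

For DP, we have $y_2\to0$ and $\theta_1\to1$, so the unique best response of user 1 tends to $w$ and is interior. By (2),
$$C'(y^h)+y^h=\hat\ell_1^h+\mu+y_2^h+\theta_2C'(y^h),\qquad y_2=\varepsilon\,\Pi_U\Big(\hat q-\frac{\theta_2}\varepsilon C'(y)\Big),$$
where $\Pi_U$ is the Euclidean projection on $U$. Since $\theta_2/\varepsilon\to i/E_1$, this gives (18) with
$$\eta_{\rm DP}=\Pi_U\Big(\hat q-\frac i{E_1}C'(w)\Big)+\frac i{E_1}C'(w).$$

Let $\pi^h=1/(1+C''(w^h))$, let $m$ be the $\pi$-weighted mean of $C'(w)$, and let $\kappa^h=\pi^h(C'(w^h)-m)$. Linearizing (18) gives $\ell^h-w^h=\pi^h(\varepsilon\eta^h+\mu-3)+o(\varepsilon)$. Since $\sum_h\kappa^h=0$,
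$$\mathcal C(\ell)=\mathcal C(w)+\varepsilon\,(im+\kappa\cdot\eta)+o(\varepsilon).$$
Therefore
$$\mathcal C(x)-\mathcal C(y)=\varepsilon\,\kappa\cdot(\eta_{\rm HP}-\eta_{\rm DP})+o(\varepsilon).$$

Now let $K\to\infty$. Since $0\le c'(w^h)\le5/K$ and $E_1\to\infty$, we have $\eta_{\rm HP}\to q_0$ and $\eta_{\rm DP}\to\hat q$.

- If $i=1$, then $\kappa\to(0,-\frac12,\frac12)$ and $q_0-\hat q=(1,-1,0)$.
- If $i=2$, then $\kappa\to(-\frac12,\frac12,0)$ and $q_0-\hat q=(0,1,-1)$.

In both cases the coefficient of $\varepsilon$ tends to $\frac12$. Fixing $K$ large and then $\varepsilon$ small gives $\mathcal C(x)>\mathcal C(y)$. ∎

## VI. Conclusion

With a common weight, nonnegativity constraints only and a flat nonflexible load, hourly billing costs the system no more than daily billing for every horizon, all preferred profiles and every convex marginal cost. For quadratic costs, the comparison extends either to time-independent power bounds, or to an arbitrary nonflexible load under the sharp condition (17). These results address the two extensions of the theory suggested in [1], one at a time.

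Some questions remain. We have no analogue of (17) for a nonquadratic cost combined with a varying nonflexible load. For consumers with availability windows, as in the simulations of [1], we have only the additive bound of Theorem 4, which we do not claim to be optimal.
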